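# Cache-Optimal Working Set Selection for SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

On large data sets, sequential minimal optimization (SMO) spends most of its time computing kernel rows that are missing from the cache. Maximum-gain working set selection was designed to avoid such misses. We ask how many of them the best possible sequence of working sets avoids with a cache of $m$ rows. For every problem with a normalized kernel, off-diagonal entries at most $1/(32m^2)$ in absolute value, and a large optimal value $f^*$, the minimal number of misses needed to reach $f^*/2$ is $\Theta(f^*/m)$. Hybrid maximum-gain, most violating pair, second order, and exact greedy selection all need $\Omega(f^*)$ misses, under any replacement strategy. For a much wider class of normalized kernels we lower the known bound $O(\ell^2C^2/\varepsilon)$ by a factor of $m$, up to a polynomial additive term. The sequences that achieve this rely on steps with small gain. They are constructed from the solution, so they provide a benchmark for selection rules and not a solver.

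**Keywords:** working set selection, kernel cache, sequential minimal optimization, support vector machines, I/O complexity

## 1. Introduction

We study the training of support vector machines (SVMs) when the kernel matrix does not fit into memory. Glasmachers and Igel (2006) showed that a selection rule can then be faster although it takes more iterations, because it reuses cached rows. They suggested that closer cooperation between cache and selection might save more.

Their rule reduces the worst-case cost of a typical iteration from two rows to one. Is a constant factor all that selection can save, or does the saving grow with the cache? Below we fix the model, state the answer, and prove it.

### 1.1 Support Vector Machine Learning

We are given $\ell$ examples with labels $y_i=\pm1$, feature vectors $\Phi_i$, and kernel matrix $K_{ij}=\langle\Phi_i,\Phi_j\rangle$. In the signed variables $\beta_i=y_i\alpha_i$, and with $w(\beta)=\sum_i\beta_i\Phi_i$, the dual problem is

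$$\text{maximize } f(\beta)=y^T\beta-\tfrac12\|w(\beta)\|^2\quad\text{subject to }\sum_i\beta_i=0,\quad 0\le y_i\beta_i\le C .$$

Let $\beta^*$ be a solution, $f^*=f(\beta^*)$, and $G=\nabla f(\beta)=y-K\beta$. Except in Section 3.4 the kernel is *normalized*, that is, $K_{ii}=1$.

### 1.2 Decomposition with a Cache

An ordered pair $(i,j)$ has *violation* $v_{ij}=G_i-G_j$. Its *room* is the largest $s$ for which $\beta+s(e_i-e_j)$ is feasible. The pair is *violating* if both numbers are positive. An SMO *step* (Platt, 1999) on a violating pair maximizes $f$ over this feasible segment. The maximizing $s$ is the *length* of the step, and the increase of $f$ is its *gain*.

A *run* is a sequence of steps that starts at $\beta=0$ with an empty cache. The cache holds $m\ge2$ rows of $K$, and a step needs the rows of both its variables. Each absent row is computed and counts as one *miss*. Any other rows may be evicted to make space. We write $M$ for the number of misses. Partial rows, as used in shrinking, are not modeled.

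### 1.3 Working Set Selection

We compare arbitrary runs with four established rules.

- *Most violating pair* (MVP) selection takes a violating pair with maximal violation.
- The *second order* rule of Fan et al. (2005) takes $i$ from that pair and maximizes $v_{ij}^2/(1-K_{ij})$ over violating pairs $(i,j)$.
- The *greedy policy* maximizes the gain over all pairs.
- *Hybrid maximum-gain* (HMG) selection (Glasmachers and Igel, 2006) has a parameter $\eta>0$. If a variable of the previous pair is more than $\eta C$ away from both bounds, it maximizes the gain over all pairs that meet the previous pair. Otherwise, and in the first step, it takes a most violating pair.

### 1.4 Related Methods

Rate certifying pairs reach accuracy $\varepsilon$ in $O(\ell^2C^2/\varepsilon)$ iterations, up to a lower order term (List and Simon, 2007, building on Hush and Scovel, 2003). Further rates were obtained by List and Simon (2009) and Ramesh et al. (2023). These results bound the misses only through the iteration count, so they do not improve with $m$. Replacement strategies and cache-aware working sets have been evaluated experimentally (Li et al., 2020; Galvan et al., 2021). We know of no earlier result on how the optimal number of misses of SMO depends on $m$.

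The proofs borrow several ideas. Cutting a computation into segments with few misses goes back to Hong and Kung (1981). That repeated averaging can almost exchange two values is the principle of counter-current heat exchange (Mishchenko and Pshenichka, 2017; Fritz and Rivera, 2025). Inequalities between displacement and lost energy are known for general products of projections (Kirchheim et al., 2009); Lemma 6 is one for averaging, with the explicit dependence on the dimension that we need. The random process in Lemma 9 uses the reflection coupling of Gaussians (see Bou-Rabee et al., 2020). The summation by parts in Lemma 10 is in the spirit of Xu and Zikatanov (2002).

## 2. Cache-Optimal Working Set Selection

We first show the mechanism in an example and then state the results.

### 2.1 Ladders

Let $K=I$ and ignore the bounds. A step then replaces two gradient components by their mean. Suppose that $r$ cached variables, the *rungs* of a *ladder*, have gradient components $1,\dots,r$. Let $G_i=r+2$ and $G_j=0$. The direct step on $(i,j)$ has length $(r+2)/2$ and erases the difference between $G_i$ and $G_j$.

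Instead, pair $i$ with the rungs from top to bottom, and then pair the rungs with $j$ from bottom to top. All $2r$ steps have length one and gain one. Afterwards the rungs are back where they started, $\beta_i$ and $\beta_j$ have moved by $r$, and $G_i=2$, $G_j=r$.

The two gradient components have almost been exchanged, at the price of two misses. The gain is small, but the spread of the gradient survives and can drive further long moves. The difficulty is to sustain this for a general kernel.

### 2.2 The Optimal Number of Misses

Put $\kappa=1/(32m^2)$. Two distinct examples are *neighbors*, written $i\sim j$, if $|K_{ij}|>\kappa$. Let $d$ be the largest number of neighbors of an example, and set

$$R=10f^*+m^4dC .$$

All constants in $O$, $\Omega$, and $\Theta$ are absolute.

**Theorem 1** *For $0<\varepsilon\le f^*$ there is a run that reaches $f\ge f^*-\varepsilon$ with*

$$M=O\Big(\frac{R^2}{m\varepsilon}+\ell^3m^{13}\log\frac{2f^*}{\varepsilon}\Big)$$

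*misses and $O(R^2/\varepsilon+\ell\log(2f^*/\varepsilon))$ steps.*

Since $f^*\le\ell C$, the first term is $O(\ell^2C^2/(m\varepsilon))$ whenever $d\le\ell/m^4$. For a Gaussian kernel of width $\sigma$, this holds if every ball of radius $\sigma\sqrt{2\ln(32m^2)}$ contains at most a fraction $m^{-4}$ of the data.

**Theorem 2** *If $d=0$, then every run ending at $\beta$ satisfies $\|\beta\|_1^2\le19200\,mMf(\beta)$. In particular, $M\ge f(\beta)/(19200\,m)$.*

**Theorem 3** *Let $d=0$. Every run of MVP, of the second order rule, of the greedy policy, or of HMG with $\eta C\ge4$ satisfies $M\ge10^{-5}f(\beta)$, whatever rows it evicts.*

Taking $\varepsilon=f^*/2$ answers our question instance by instance.

**Corollary 4** *If $d=0$ and $f^*\ge\ell^3m^{14}$, then the minimal number of misses needed to reach $f^*/2$ is $\Theta(f^*/m)$. Each rule in Theorem 3 exceeds this minimum by a factor $\Omega(m)$.*

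If $d=0$ and the data are not separable in feature space, then $f^*$ grows linearly in $C$, and the corollary applies for all large $C$. An example is given by balanced labels, $\ell\ge64m^2$, and $K=I+(\mathbf 1\mathbf 1^T-yy^T)/\ell$. Here $Ky=0$ and $f^*=\ell C$.

## 3. Analysis of the Number of Misses

After collecting basic estimates, we prove the lower bounds for the established rules and for arbitrary runs. A counterexample then shows that normalization is needed. Finally, we construct the run of Theorem 1.

### 3.1 Prerequisites

Write $\varphi_{ij}=\Phi_i-\Phi_j$. A step with violation $v$ and length $s$ has gain $g=sv-(1-K_{ij})s^2$. Hence

$$g\ge \frac{sv}2\ge\frac v2\min\Big\{\frac v4,\text{room}\Big\},\qquad\text{and if }K_{ij}\le\tfrac12:\quad s\le v,\quad \frac{s^2}2\le g\le \frac{v^2}2 .\tag{1}$$

Optimality of $\beta^*$ gives

$$\|w(\beta-\beta^*)\|^2\le2(f^*-f(\beta))\tag{2}$$

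for feasible $\beta$. If $f(\beta)\ge0$, applying (2) to $\beta$ and to $0$ yields $\|w(\beta)\|^2\le8f^*$. Since $y^T\beta=\|\beta\|_1$, we then have $f(\beta)\le\|\beta\|_1\le5f^*$. Expanding $\langle w(z),\Phi_k\rangle$ shows that every $z\in\mathbb R^\ell$ satisfies

$$|z_k|\le\|w(z)\|+\kappa\|z\|_1+\sum_{j\sim k}|z_j| .\tag{3}$$

Let $\beta$ and $\beta+z$ be feasible. Matching positive against negative entries writes $z$ as a sum of at most $|\operatorname{supp}z|$ terms $s_p(e_i-e_j)$ with $s_p>0$ and $z_i>0>z_j$. Each term is a feasible move, and $\sum_ps_p=\|z\|_1/2$. We call this a *pair decomposition* and write $v_p$ for the violations of its pairs.

Apply this to $z=\beta^*-\beta$, where $f(\beta)\ge0$ and $\Delta=f^*-f(\beta)>0$. Concavity gives $\sum_ps_pv_p\ge\Delta$, and the terms with $v_p<\Delta/R$ contribute at most $\Delta/2$. By (1), the greedy gain $g^*$ satisfies the usual rate certifying bound

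$$g^*\ge\min\{\Delta^2/(8R^2),\ \Delta/(4\ell)\} .\tag{4}$$

For the lower bounds we cut a run successively into maximal *segments* with at most $m$ misses each. Let segment $k$ use $n_k$ variables. Then

$$n_k\le2m,\qquad\sum_kn_k\le6M .\tag{5}$$

Indeed, if $M\le m$ there is one segment, and it uses at most $M$ variables. Otherwise all segments but the last have at least $m/2$ misses, so there are at most $3M/m$ segments.

### 3.2 Misses of the Greedy Policy and Its Relatives

**Proof of Theorem 3** We first show that the violation $v$ of the selected pair satisfies

$$v\ge8\quad\text{or}\quad v^2\ge g^*/16 .\tag{6}$$

Let $v_{\max}$ be the violation chosen by MVP. By (1), $g^*\le v_{\max}^2/2$. MVP and the second order rule have $v^2\ge v_{\max}^2/2$, and the greedy policy has $v^2\ge2g^*$.

It remains to treat a maximum-gain step of HMG with $v<8$, and hence with gain $g<32$. Some variable $p$ of the previous pair is at least $4$ away from both bounds. Let the greedy pair $(i,j)$ have violation $v'$ and length $s'\le v'$, so that $g^*\le s'v'$. If $p\in\{i,j\}$, then $g=g^*$. Otherwise $(i,p)$ or $(p,j)$ has violation at least $v'/2$ and room at least $\min\{s',4\}$. By (1),

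$$g\ge\frac{v'}{32}\min\{s',32\}.$$

As $g<32$, this forces $s'\le32$ and $g\ge g^*/32$. Now $v^2\ge2g$ gives (6).

Consider a segment with $n$ variables and total gain $F$. Let $F_t$ be the gain, and $z$ the displacement, from just before step $t$ to the end of the segment. The kernel matrix of these variables has eigenvalues at least $1/2$. A pair decomposition of $z$ has $\|z\|_2^2\ge2\sum_ps_p^2$. Therefore

$$F_t\le\langle G,z\rangle-\tfrac14\|z\|_2^2\le\sum_p\big(s_pv_p-\tfrac12s_p^2\big)\le4ng^* ,$$

because a move of length $s_p/4$ gains at least a quarter of the $p$th term.

By (1) and (6), a step with $v<8$ has length

$$s\le 2g/v\le16\sqrt n\,(F_t-F_{t+1})/\sqrt{F_t}\le32\sqrt n\,\big(\sqrt{F_t}-\sqrt{F_{t+1}}\big).$$

Within the segment these lengths sum to at most $32\sqrt{nF}$. A step with $v\ge8$ has $s\le g/4$. Summing over all segments with (5) and the Cauchy–Schwarz inequality gives

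$$f(\beta)\le\|\beta\|_1\le\tfrac12f(\beta)+64\sqrt{6Mf(\beta)} .$$

Thus $f(\beta)\le98304\,M$. ■

### 3.3 Misses of Arbitrary Runs

An *averaging matrix* replaces two coordinates $p,q$ of a vector by $p-\omega(p-q)$ and $q+\omega(p-q)$, where $0\le\omega\le1/2$. Let $P$ be any product of $n\times n$ averaging matrices, and define

$$\sigma(a)^2=\|a\|_2^2-\|Pa\|_2^2,\qquad A(a)=\sum_{i,j}P_{ij}\,|(Pa)_i-a_j| .$$

Since $P$ is doubly stochastic, $\sigma(a)^2=\sum_{i,j}P_{ij}((Pa)_i-a_j)^2$. Thus $A(a)\le\sqrt n\,\sigma(a)$.

**Lemma 6** *For all $a\in\mathbb R^n$ we have $\|Pa-a\|_1\le12\sqrt n\,A(a)\le12n\,\sigma(a)$.*

**Proof** Let $b,b'\in\{0,1\}^n$ and $c=\|b'-Pb\|_1=\sum_{i,j}P_{ij}|b_i'-b_j|$. With $\chi(t)=t(1-t)$, define on $[0,1]^n$ the potential

$$\Psi(x)=\sum_{i,j}\chi(x_i)\chi(x_j)\,(2-|x_i-x_j|).$$

We have $\Psi(b)=0$ and $\Psi(Pb)\le2c^2$.

Carry out each averaging continuously, moving the two values $p>q$ toward each other at unit speed. For fixed $x\in[0,1]$ the function $t\mapsto\chi(t)(2-|t-x|)$ is concave on $[0,1]$. So the terms of $\Psi$ that involve a third coordinate do not decrease in total. The remaining terms equal $2(\chi(p)+\chi(q))^2-2\chi(p)\chi(q)(p-q)$. Using $|\chi'|\le1$, their rate of change is at least

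$$6(\chi(p)+\chi(q))(p-q)+4\chi(p)\chi(q)\ \ge\ \chi(p)^2+\chi(q)^2 .$$

Every index with $|(Pb)_i-b_i|\ge1/2$ therefore accounts for an increase of at least $\int_0^{1/2}\chi^2=1/60$. There are at most $120c^2$ such indices.

The number of indices with $|(Pb)_i-b_i'|\ge1/2$ is an integer not exceeding $2c$, so it is at most $4c^2$. Hence

$$\|b'-b\|_1\le\min\{n,124c^2\}\le12\sqrt n\,c .$$

Apply this to the indicator vectors of $\{j:a_j>t\}$ and $\{i:(Pa)_i>t\}$, and integrate over $t\in\mathbb R$. ■

**Lemma 7** *Let $d=0$. Any sequence of steps on $n\le2m$ variables with total gain $F$ and displacement $z$ satisfies $\|z\|_1\le40n\sqrt F$.*

**Proof** Note that $n^2\kappa\le1/8$. Let $a^t$ be the gradient on these variables after step $t=0,\dots,T$, and let $L=\sum_ts_t$ be the total length. If step $t$ uses $(i,j)$, then

$$a^t=P_ta^{t-1}+\delta^t,\qquad\|\delta^t\|_\infty\le2\kappa s_t ,$$

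where $P_t$ is an averaging matrix with $\omega_t=(1-K_{ij})s_t/v_t$. Put $P=P_T\cdots P_1$ and $\sigma=\sigma(a^0)$. Then $\|a^T-Pa^0\|_1\le2n\kappa L$.

Applying $P_t$ to a vector $a$ lowers $\|a\|_2^2$ by the square of the linear form $l_t(a)=\sqrt{2\omega_t(1-\omega_t)}\,(a_i-a_j)$. When a vector is propagated by successive $P_t$, the resulting sequence of values of these forms therefore has Euclidean norm at most that of the vector. For $a^0$ this norm is $\sigma$. For the actual gradients, $l_t(a^{t-1})^2=2(1-K_{ij})g_t\le4g_t$. Linearity and the triangle inequality give

$$\sigma\le2\sqrt F+\sum_t\|\delta^t\|_2\le2\sqrt F+2\sqrt n\,\kappa L .\tag{7}$$

To bound $L$, let $V(a)=\sum_{i<j}|a_i-a_j|$. The averaging in step $t$ lowers $V$ by at least $2(1-\kappa)s_t$, and adding $\delta^t$ raises it by at most $2n^2\kappa s_t\le s_t/4$. So $L\le V(a^0)-V(a^T)$. Writing $V(a)=\frac12\sum P_{ij}P_{i'j'}|a_j-a_{j'}|$ and using the triangle inequality shows $V(a)-V(Pa)\le nA(a)$. Together with (7),

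$$L\le n^{3/2}\sigma+L/4\le2n^{3/2}\sqrt F+L/2 .$$

Thus $L\le4n^{3/2}\sqrt F$ and $\sigma\le3\sqrt F$. Lemma 6 now gives

$$(1-n\kappa)\|z\|_1\le\|a^T-a^0\|_1\le36n\sqrt F+2n\kappa L\le37n\sqrt F ,$$

and $n\kappa\le1/32$ completes the proof. ■

**Proof of Theorem 2** Let segment $k$ have gain $F_k$. Lemma 7 and (5) give

$$\|\beta\|_1\le40\sum_kn_k\sqrt{F_k}\le40\sqrt{12\,mMf(\beta)} .$$

The second claim follows from $f(\beta)\le\|\beta\|_1$. ■

### 3.4 A Counterexample Without Normalization

If we only require $K_{ii}\le1$, the saving can disappear, however small the off-diagonal entries are.

**Theorem 5** *Let $n\ge4m$. Take $n$ positive examples with $\Phi_i=e_i-\mathbf 1/n\in\mathbb R^n$ and $n$ negative examples with $\Phi_j=0$. Then $f^*=2nC$, and every run satisfies $M\ge f(\beta)/54-n/3$.*

**Proof** The point $Cy$ has $w=0$ and is optimal. Let $a$ be the mean of the positive variables. The violation of a positive $i$ against any negative example is $h_i=2+a-\beta_i$, and these numbers have mean $2$.

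They stay non-negative. A step on two positives moves their values toward each other. A mixed step raises some $\beta_i$, stops at $h_i=0$ at the latest, and raises the other values. Two negatives are never violating. In particular, $a$ never decreases, and one step raises it by at most $h_i/(n-1)\le4$.

Cut the run into periods in which $a$ grows by between $5$ and $9$. A positive variable that is unused during a period ends it with $h_i\ge5$, and at most $2n/5$ variables can do so. Each period thus has at least $3n/5-m\ge n/3$ misses. Since $f(\beta)\le2na$, there are at least $f(\beta)/(18n)-1$ periods. ■

### 3.5 Misses of Ladder Selection

The run of Theorem 1 consists of *phases*. A phase starts at a point $\beta^0$ with $f(\beta^0)\ge0$ and gap $\Delta=f^*-f(\beta^0)$, and it gains at least $\Delta/4$. Put $N=R^2/\Delta$. Until the final proof we assume that $m$ exceeds a sufficiently large absolute constant and that $N\ge\ell^3m^{13}$.

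We change units by dividing $\beta$, $C$, and the coefficient vector of the linear term by $\Delta/R$. This leaves $K$ unchanged and maps steps to steps. Both $\Delta$ and $R$ become $N$. By Section 3.1, any feasible $\beta,\beta'$ with values at least $f(\beta^0)$ satisfy

$$\|\beta-\beta'\|_1\le N,\quad\|w(\beta-\beta')\|\le3\sqrt N,\quad dC\le N/m^4,\quad\|\beta-\beta'\|_\infty\le N/m^2 .\tag{8}$$

The last bound follows from the other three and (3). Define

$$n=\ell m^3,\qquad D=m^5n,\qquad\bar\beta=\tfrac12(\beta^0+\beta^*),\qquad q_i=|\bar\beta_i-\beta^0_i|-|\bar\beta_i-\beta_i| .$$

The number $q_i$ measures the progress of variable $i$ toward $\bar\beta_i$. Since $\beta_i^0$ and $\beta_i^*$ obey the bounds, $\beta_i$ is at least $q_i$ away from both bounds. Also, $q_i\le\min\{C,N/m^2\}$.

A *ladder* is a set $\Lambda$ of $m-2$ indices, its *rungs*, that have $q_k\ge D$ and of which no two are neighbors.

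**Ladder Selection, one phase**

```
while f(β) < f(β⁰) + N/4 do
    if some step has violation ≥ m and gain ≥ m then
        take it                              (large step)
    else if there is no ladder then
        take the step of Lemma 8(iii)        (plain step)
    else
        take the steps of Lemma 10           (epoch)
```

In the next three lemmas, $\beta$ is a point of the loop at which no large step exists, and $u=\bar\beta-\beta$.

**Lemma 8**

*(i) Every pair with room at least $2$ has violation below $m$. If $\beta+z$ is feasible, then $\langle G,z\rangle\le m\|z\|_1/2+2m\ell$.*

*(ii) There are weights $\pi_{ij}\ge0$ on the pairs with $u_i\ge D$ and $u_j\le-D$ such that*

$$\sum\pi_{ij}\le\frac N2,\qquad\sum\pi_{ij}v_{ij}\ge\frac{3N}{16},\qquad\Big\|\sum\pi_{ij}\varphi_{ij}\Big\|\le\frac N{nm}.$$

*The pairs containing a given $k$ have total weight at most $|u_k|$. Pairs of neighbors have total weight at most $dC$.*

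*(iii) Some step raises $\sum_iq_i$ by at least $1/8$.*

**Proof** (i) Consider a pair with violation $v\ge m$ and room at least $s>0$. Its gain is below $m$, while $v^2/8\ge m$. So (1) gives $sv<2m$, and hence $s<2$. The second claim follows from a pair decomposition.

(ii) Start with $\pi_{ij}=2u_i|u_j|/\|u\|_1$ for $u_i>0>u_j$. Then $\sum\pi_{ij}(e_i-e_j)=u$, all three bounds on total weights hold, and concavity gives $\langle G,u\rangle\ge f(\bar\beta)-f(\beta)\ge N/4$.

Delete the pairs that contain an index with $|u_k|<D$. The deleted part is a feasible move $z$ with $\|z\|_1\le2\ell D$. By (i), $\langle G,z\rangle\le N/16$. By (8), $\|w(u-z)\|\le3\sqrt N+2\ell D\le N/(nm)$.

(iii) Pairs of neighbors contribute at most $mdC\le N/16$ to $\sum\pi_{ij}v_{ij}$. So one of the other pairs in (ii) has violation in $[1/4,m)$. By (1) its step has length in $[1/16,m)$. Both variables move toward $\bar\beta$ without passing it. ■

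Now suppose that a ladder $\Lambda$ exists. Call $(i,j)$ *admissible* if $K_{ij}\le1/2$, if $i$ is a rung or $u_i\ge D$, and if $j$ is a rung or $u_j\le-D$. At $\beta$, an admissible pair has room at least $D$ and violation below $m$.

We do not try to make the true gradient behave as in Section 2.1. Instead, we let an auxiliary vector $X_t$ behave in that way, and afterwards use it to certify that the true steps must gain much.

**Lemma 9** *There are $W\in[n,m^3n]$, a list of admissible pairs $(i_t,j_t)$ with weights $\lambda_t>0$ for $t=1,\dots,T$, and vectors $X_0,\dots,X_T$ with $X_t=X_{t-1}-\lambda_t\varphi_t$, where $\varphi_t=\varphi_{i_tj_t}$, such that the following holds.*

*(i) With $\rho_t=\langle X_{t-1},\varphi_t\rangle$, violations taken at $\beta$, and an absolute constant $c_1>0$,*

$$\sum_t\lambda_tv_{i_tj_t}\ge c_1W,\qquad\sum_t\rho_t^2\le W/m,\qquad\|X_T\|^2\le W/m^3 .$$

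*(ii) We have $T\le2mW$, and at most $W/m^3$ entries contain a neighbor of a rung. Any subsequence of the list can be processed with at most $2W$ misses.*

**Proof** We construct the list at random.

*Step 1: Preparing the pairs.* The kernel matrix of the ladder has norm at most $2$, so every vector $x$ satisfies

$$\sum_{k\in\Lambda}\langle x,\Phi_k\rangle^2\le2\|x\|^2 .\tag{9}$$

Give each pair from Lemma 8(ii) the weight $\theta_{ij}=n\pi_{ij}/N$. If $K_{ij}>1/2$, replace the pair by $(i,k)$ and $(k,j)$, each with that weight, where $k$ is a rung with $K_{ik},K_{jk}\le1/2$. By (9), all but $16$ rungs qualify. Now all pairs are admissible, and

$$\sum\theta_{ij}\le n,\qquad\sum\theta_{ij}v_{ij}\ge3n/16,\qquad\Big\|\sum\theta_{ij}\varphi_{ij}\Big\|\le1/m .\tag{10}$$

A pair is *clean* if $i,j\notin\Lambda$ and no two elements of $\Lambda\cup\{i,j\}$ are neighbors. It is *exposed* if it contains a neighbor of a rung. By Lemma 8(ii) and (8), exposed pairs have total weight at most $mdC\,n/N\le n/m^3$. Pairs that are not clean have total weight at most $2(dC+mdC+N/m)\,n/N=O(n/m)$.

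*Step 2: A process that preserves the Gaussian distribution.* Let $\xi$ be standard Gaussian in the span of the feature vectors. Perform $nm$ rounds. Each round visits every pair once, with increment $\theta=\theta_{ij}/(nm)$. At a visit, put $\varphi=\varphi_{ij}$ and

$$\lambda=\theta+2\langle\xi,\varphi\rangle/\|\varphi\|^2,\qquad\text{where }1\le\|\varphi\|^2\le4 .$$

Declare an *event* with probability $(1-e^{-\theta\lambda\|\varphi\|^2/2})_+\le2\theta\lambda_+$. Replace $\xi$ by $\xi+\theta\varphi-\lambda\varphi$ if there is an event, and by $\xi+\theta\varphi$ otherwise. Note that $\lambda>0$ at every event.

Let $\gamma$ be the standard Gaussian density. The event probability equals $(1-\gamma(\xi+\theta\varphi)/\gamma(\xi))_+$, and an event reflects $\xi$ in the hyperplane $\varphi^\perp$. The density after the visit is therefore

$$\min\{\gamma(x-\theta\varphi),\gamma(x)\}+(\gamma(x)-\gamma(x-\theta\varphi))_+=\gamma(x).$$

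So $\xi$ is standard Gaussian at all times.

Let $Y=\lambda$ at an event and $Y=0$ otherwise. Since the mean of $\xi$ does not change, $\mathbb EY=\theta$. Moreover, $\mathbb EY^2=O(\theta)$. The conditional mean of $Y$ given the past is at most $2\theta\lambda^2$, so it has $L^2$ norm $O(\theta)$. Splitting $\sum Y$ into these conditional means and a martingale gives

$$\mathbb E\Big(\sum Y\Big)^2=O(n^2).\tag{11}$$

Draw independent offsets $o_k\sim\mathcal N(0,9)$ for the rungs, independently of the process, and set $\zeta=\sum_{k\in\Lambda}o_k\Phi_k$. Let $B$ be the sum of all increments $\theta\varphi$ so far. By (10), $\|B\|\le3/m$ at all times. The vector

$$X=\xi+\zeta-B$$

changes only at events, and then by $-\lambda\varphi$. Its initial value is $X_0$.

*Step 3: Turning events into list entries.* An event on a pair that is not clean produces the single entry $(i,j)$ with weight $\lambda$. By (9), $\langle\zeta,\varphi\rangle$ has variance $O(1)$. So a visit to such a pair contributes $O(\theta)$ to $\mathbb E\sum\rho_t^2$, and all such visits together contribute $O(n/m)$.

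For an event on a clean pair, use the value of $\xi$ before the visit to define

$$a=\langle\xi,\Phi_i\rangle,\qquad b=\langle\xi,\Phi_j\rangle,\qquad h_k=\langle\xi,\Phi_k\rangle+o_k .$$

The definition of $\lambda$ gives

$$|a-\lambda-b|\le\theta+2\kappa|a-b| .\tag{12}$$

Divide $J=[a-\lambda,a]$ into intervals $J_k$ according to the nearest $h_k$. For the rungs with $|J_k|>0$, append the entries $(i,k)$ in decreasing order of $h_k$, and then the entries $(k,j)$ in increasing order. Both entries of rung $k$ get weight $|J_k|$. Together these entries change $X$ by $-\lambda\varphi_{ij}$, as required.

The corresponding values of $\rho_t$ are

$$\max J_k-h_k+O(\delta)\ \text{ for }(i,k),\qquad h_k+|J_k|-\min J_k+O(\delta)\ \text{ for }(k,j),$$

where $\delta=(1+|a|+|b|+\sum_k|o_k|/m)/m$. The error term covers $B$, the error in (12), and the off-diagonal kernel entries, which are at most $\kappa$ in absolute value.

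Let $\psi(x)=\min_k|x-h_k|$ and $H_k=\max_{x\in J_k}|x-h_k|$. Both main terms are at most $3H_k$ in absolute value. If $h_k\in J$, then $H_k^2\le2\int_{J_k}\psi$. At most one rung beyond each endpoint $x$ of $J$ is used, and it has $H_k^2=2\int_{J_k}\psi+\psi(x)^2$. The event therefore contributes

$$O\Big(\int_J\psi+\psi(a)^2+\psi(a-\lambda)^2+m\delta^2\Big)\tag{13}$$

to $\sum\rho_t^2$.

*Step 4: The expected contribution of a clean visit.* We bound the expectation of $2\theta\lambda_+$ times (13). The $m$ variables $a$, $b$, and $\langle\xi,\Phi_k\rangle$ have a covariance matrix with eigenvalues in $[1-m\kappa,1+m\kappa]$. Their density is thus at most

$$\Big(\frac{1+m\kappa}{1-m\kappa}\Big)^{m/2}\le2$$

times that of independent $\mathcal N(0,1+m\kappa)$ variables. We may therefore compute with the independent distribution, under which the $h_k$ are independent $\mathcal N(0,10+m\kappa)$ variables.

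Fix $x$ and put $p=cm\,e^{-x^2/20}$ with a small absolute constant $c>0$. For $s\le1$ we have $\Pr[\psi(x)>s]\le e^{-ps}$. For $s>1$, singling out one rung $k$ gives $\Pr[\psi(x)>s]\le e^{-p/2}\Pr[|h_k-x|>s]$. Hence

$$\mathbb E\psi(x)^2\le2/p^2+e^{-p/2}(x^2+11)=O\big((1+x^2)\,e^{x^2/10}/m^2\big),$$

and $\mathbb E\psi(x)$ is at most the square root of this bound.

For $x\in J$, (12) implies $x^2/10\le(a^2+b^2)/4+O(1)$. Given $a$ and $b$, the expectation of $\lambda_+$ times (13) is consequently at most $1/m$ times a fixed polynomial in $|a|,|b|$ times $e^{(a^2+b^2)/4}$. Integrating over $a$ and $b$ gives $O(1/m)$. So a clean visit contributes $O(\theta/m)$, and altogether $\mathbb E\sum_t\rho_t^2=O(n/m)$.

*Step 5: Choosing an outcome.* Let $Z$ count all events and $Z'$ the events on exposed pairs. Define

$$W=n+Z+m^3Z'+m\sum_t\rho_t^2+m^3\|X_T\|^2,\qquad S=\sum_t\lambda_tv_{i_tj_t} .$$

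Each visit is an event with probability $O(\theta)$, and $\mathbb E\|X_T\|^2=O(\ell)$. Thus $\mathbb EW=O(n)$.

An event on $(i,j)$ contributes $\lambda v_{ij}$ to $S$. So $\mathbb ES\ge3n/16$ by (10), and $S\le m\sum Y$. By Markov's inequality, $W>m^3n$ has probability $O(m^{-3})$. By (11) and the Cauchy–Schwarz inequality, these outcomes contribute at most $O(n/\sqrt m)\le n/16$ to $\mathbb ES$. For a small absolute $c_1$ we obtain

$$\mathbb E\big[(S-c_1W)\,\mathbf 1_{W\le m^3n}\big]\ge n/8-c_1\mathbb EW>0 .$$

Some outcome therefore has $W\le m^3n$ and $S\ge c_1W$, which proves (i).

Each event produces at most $2m$ entries, and an event on an exposed pair produces only one. If we never evict a rung or a variable of the current event, there are at most $m+2Z\le2W$ misses. This proves (ii). ■

**Lemma 10** *With $W$ as in Lemma 9, there is a sequence of at most $2mW$ steps from $\beta$ with at most $2W$ misses and gain $\Omega(mW)$. It lowers $\sum_iq_i$ by at most $O(W)$.*

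**Proof** Put $\Gamma=c_2mW$ with $c_2=\min\{c_1^2/8,1/4\}$. Go through the list, take the SMO step on each pair that is violating when its turn comes, and skip the others. Stop once the total gain reaches $\Gamma$. Let $s_t\ge0$ be the lengths and $z^t$ the displacement after entry $t$.

As long as the gain is below $\Gamma$, (1) gives $\sum s_t^2\le2\Gamma$, and hence $\sum s_t\le\sqrt{2\Gamma T}\le mW$. Since $f$ has not decreased, Lemma 8(i) gives

$$\|w(z^t)\|^2\le2\langle G,z^t\rangle\le4m^2W ,\tag{14}$$

where $G$ is the gradient at $\beta$. The next step thus has violation, and therefore length, at most $m+2\|w(z^t)\|\le5m\sqrt W$. Including the last step, the total length is at most $2mW<D$. Consequently no step is clipped, and variables outside the ladder only move toward $\bar\beta$ without passing it.

Suppose that the list ends before the gain reaches $\Gamma$. After entry $t$, whether taken or skipped, its pair has violation at most zero. In terms of the violations at $\beta$, this says $v_{i_tj_t}\le\langle w(z^t),\varphi_t\rangle$. Multiply by $\lambda_t$, sum over $t$, and exchange the order of summation:

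$$c_1W\le\sum_t\sum_{t'\le t}s_{t'}\langle\varphi_{t'},\lambda_t\varphi_t\rangle=\sum_{t'}s_{t'}\langle\varphi_{t'},X_{t'-1}-X_T\rangle=\sum_ts_t\rho_t-\langle w(z^T),X_T\rangle .$$

By Lemma 9(i) and (14), the right side is at most $(\sqrt{2c_2}+2/\sqrt m)\,W<c_1W$. This contradiction shows that the gain reaches $\Gamma$.

Only rungs can lose progress. Let $z$ be the final displacement, so that $\|w(z)\|=O(m\sqrt W)$ and $\|z\|_1\le4mW$. By Lemma 9(ii), the steps that involve a neighbor of a rung have total length at most

$$\sqrt{2\Gamma W/m^3}+5m\sqrt W\le W/m+5m\sqrt W .$$

By (3), every rung has $|z_k|=O(m\sqrt W+W/m)$. The sum over the ladder is $O(W)$, because $W\ge\ell m^3\ge(m-2)m^3$. ■

**Proof of Theorem 1** Consider first a phase that satisfies our assumptions on $m$ and $N$. Its total gain is at most $N$. So there are at most $N/m$ large steps, and by (1) their total length is at most $2N/m$. By Lemma 10, the numbers $W$ of all epochs sum to $O(N/m)$. Large steps and epochs together thus lower $\sum_iq_i$ by at most $O(N/m)$.

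Before a plain step there is no ladder. Any $m(d+1)$ indices include $m$ of which no two are neighbors, so fewer than $m(d+1)$ indices have $q_i\ge D$. At such a time,

$$\sum_iq_i\le\ell D+m(d+1)\min\{C,N/m^2\}=O(N/m).$$

The sum starts at zero, and each plain step raises it by at least $1/8$. Hence there are $O(N/m)$ plain steps. The phase ends after $O(N/m)$ misses and $O(N)$ steps.

If $m$ is below the absolute constant, or if $N<\ell^3m^{13}$, we use the greedy policy for the phase. By (4) it takes $O(N+\ell)$ steps. In all cases a phase therefore needs $O(N/m+\ell^3m^{13})$ misses and $O(N+\ell)$ steps.

We return to the original units. Each phase multiplies the gap by at most $3/4$. The gap falls to $\varepsilon$ within $O(\log(2f^*/\varepsilon))$ phases, and their values $N=R^2/\Delta$ sum to at most $4R^2/\varepsilon$. ■

## 4. Conclusion

For normalized kernels with small off-diagonal entries and a large optimal value, a cache of $m$ rows is worth a factor of order $m$ to SMO, and no more. The established rules, including hybrid maximum-gain selection, obtain at most a constant part of this factor. Steps of large gain quickly level the gradient on the cached variables. Steps of small gain can preserve its spread and move each newly loaded variable much further.

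The upper bound extends to kernels with many neighbors and to every accuracy, while its tightness is established for $d=0$ and constant relative accuracy. The construction uses a solution, ignores the cost of selecting the pairs, and has a large additive term that we have not optimized. It remains open whether a cheap rule that sees only the gradient and the cached rows can achieve a saving that grows with $m$.
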